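# Prediction without Explanation: Lower Bounds for Non-Interactive SHAP in the Random Oracle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Using only one-way functions, a dealer can split a decision tree with public shape and public binary features between two parties so that they obtain additive shares of any prediction without communicating. We ask whether the same is possible for SHAP values, which the `XorSHAP` protocol of Jetchev and Vuille computes interactively. We work in the random oracle model, which covers fully black-box constructions from one-way functions.

Assuming non-uniform SETH, the answer is no. For a single secret path of depth $D$, shares accurate to $6D$ bits require time $2^{D^{\Omega(1)}}$. If the tested features are hidden among $M$ candidates, as in `XorSHAP`, no function of $D$ times a polynomial in $M$, the precision and the security parameter suffices. The same hypothesis rules out efficient function secret sharing for conjunctions in this model, which conditionally answers a question of Boyle, Gilboa and Ishai. For uniform, perfectly correct schemes, nondeterministic SETH raises the first bound to $2^{\Omega(D)}$.

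We also prove an unconditional bound for perfectly correct schemes that hide the covers and the leaf weight from a party able to evaluate its key everywhere. If the precision $b$ is large compared with the dealer's number of oracle calls, then a key and the dealer's oracle traffic together take $\Omega(2^Db)$ bits. This matches a lookup table.

**Keywords:** Explainable AI, SHAP values, function secret sharing, random oracle model, fine-grained complexity

## 1 Introduction

### 1.1 Motivation

Anyone who deploys a secret-shared model and must justify its decisions needs to know how much more an explanation costs than a prediction. Jetchev and Vuille [JV23] gave an upper bound. Their protocol `XorSHAP` works with a trusted dealer and full-threshold security. It produces additive shares of the SHAP values of a secret tree of depth $D$ on $M$ features, using $O(\max(M,2^D)\,D\,2^D)$ interactive multiplications. They propose to scale it further by moving work into local computation.

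For predictions, local computation can replace interaction entirely. Each leaf of a tree over binary features is a point function of the features on its path. If those features are public, *function secret sharing* (FSS) gives two parties short keys from which they compute additive shares of this function at any input [GI14, BGI15, BGI16]. Only a pseudorandom generator is needed. Shares of different trees add up locally, so a whole ensemble is answered with one number per party.

SHAP values are also additive over trees and leaves, and for a single leaf they have a simple closed form. One might therefore expect the same method to work for explanations. We show that this would give unexpectedly fast algorithms for satisfiability.

### 1.2 Our contributions

All results concern two-party schemes in the random oracle model whose outputs are reconstructed by addition. They extend to any number of parties with full threshold, by dividing the parties into two groups. A *rule* is a tree with one nonzero leaf, and $\lambda$ is the security parameter.

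1. **Explanation is harder than prediction (Theorem 2a).** Under non-uniform SETH, there is $\delta>0$ such that the SHAP values of a rule of depth $D$ cannot be shared to $6D$ bits in time $2^{D^\delta}\lambda^{O(1)}$. This holds even if negligible error is allowed and only the directions of the path are secret. Predictions of these rules take $O(D)$ oracle calls.

2. **`XorSHAP` needs its interaction (Theorem 2b).** Under the same hypothesis, if feature indices are secret, no scheme with $b$-bit precision runs in time $F(D)\,(Mb\lambda)^{O(1)}$, for any function $F$.

3. **Conjunctions (Theorem 2c).** Under the same hypothesis, there is no efficient FSS for conjunctions.

4. **Exponential dependence on the depth (Theorem 3).** Under nondeterministic SETH, uniform and perfectly correct schemes for the first task need time $2^{\Omega(D)}$. A table achieves $2^{O(D)}$.

5. **An unconditional bound (Theorem 4).** Let covers and leaf weight be secret. Suppose that the scheme is perfectly correct, that the dealer makes $s$ oracle calls, and that an evaluation makes $q$. If a party with $q2^D$ calls has advantage at most $1/b$, and $b\ge 50Ds(D+\log q)$, then one key and the dealer's oracle traffic total at least $2^Db/40$ bits.

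The first four results rest on an unconditional *gluing theorem* (Theorem 1). It arranges $m$ sharings of different secrets in a chain, in which neighbours have a key in common. The alternating sum of the $m$ shared functions then telescopes to two evaluations. With one secret for each partial assignment of a formula, two evaluations test exponentially many assignments at once.

### 1.3 Prior art

We use the path-dependent SHAP values of [LEL18], as `XorSHAP` does. In plaintext they take time polynomial in the size of the tree.

Boyle, Gilboa and Ishai [BGI15, BGI16] built FSS from one-way functions for points, intervals and trees with public shape and features. They asked whether conjunctions are also possible. Under lattice assumptions, homomorphic secret sharing handles all branching programs [BKS19], so the restriction to symmetric cryptography in our results is essential.

The closest work is by Gilboa and Weber [GW26]. They show that black-box FSS yields a dynamic data structure for sums of functions, and the credit for that connection is theirs. Their lower bounds are inherited from known data structure bounds, and so are polynomial in the input length. We prove a self-contained version of the connection with three properties that let us reach superpolynomial bounds from hypotheses about SAT:

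- it needs only polynomial security;
- it reads the underlying oracle at polynomially many points;
- all sharings are consistent with one small oracle table, so the chain can be verified.

Hoover, Persiano and Yeo [HPY26] bound the online communication of MPC in the random oracle model for circuits of linear size. That is a different resource from the dealer and evaluation costs studied here.

We borrow several techniques. Learning heavy queries comes from [IR89, BM09], and the reduction from SAT to orthogonal vectors from [Wil05]. The use of non-uniform SETH against data structures with unbounded preprocessing follows [GGKS26].

### 1.4 Organization of the paper

Section 2 fixes the model. Section 3 proves the gluing theorem, and Section 4 derives the conditional lower bounds. Section 5 proves the unconditional bound and depends only on Section 2 and Section 3.1.

## 2 Background and Preliminaries

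Logarithms are binary. We write $\|y\|$ for the distance from a number $y$ to the nearest integer, and $[E]$ for the indicator of a statement $E$.

### 2.1 SHAP values of a rule

A *rule of depth $D$* on samples $x\in\{0,1\}^M$ is a path of $D$ split nodes that test distinct features $j_1,\dots,j_D$. At node $i$ the path continues if $x_{j_i}$ equals the *direction* $e_i$. The last leaf has weight $w$, and all other leaves have weight $0$. Let $z_i\in(0,1)$ be the ratio of covers (training counts) along the $i$th edge. The rule is *balanced* if every $z_i=1/2$. Padding with subtrees of weight $0$ makes a rule a full binary tree and does not change its SHAP values.

Put $o_i=[x_{j_i}=e_i]$. A coalition $S$ of features has worth $w\prod_{j_i\in S}o_i\prod_{j_i\notin S}z_i$, as in [JV23, Lemma 4]. The SHAP values are the Shapley values of this game. Untested features receive $0$. Writing the Shapley weights as beta integrals [Owe72] gives

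$$\phi_{j_i}(x)=w\,(o_i-z_i)\int_0^1\prod_{l\ne i}\bigl(t\,o_l+(1-t)z_l\bigr)\,dt. \tag{1}$$

The efficiency property reads

$$\sum_{j=1}^M\phi_j(x)=w\Bigl(\prod_i o_i-\prod_i z_i\Bigr). \tag{2}$$

### 2.2 Non-interactive sharing

A *scheme* consists of two algorithms with access to a uniformly random function $H:\{0,1\}^\nu\to\{0,1\}^\nu$.

- The dealer $\mathsf{Gen}^H(a;r)$ maps a secret $a$ and coins $r$ to keys $k^0,k^1$. Each key includes the index of its party.
- The deterministic algorithm $\mathsf{Eval}^H(k,x)$ maps a key and a public input to an element of an abelian group.

The *output* is $\mathsf{Eval}^H(k^0,x)+\mathsf{Eval}^H(k^1,x)$. The task specifies which outputs are *acceptable* for $(a,x)$.

In a *SHAP scheme with precision $b$*, shares are vectors of binary fixed-point numbers modulo $1$. An output $y$ is acceptable if $\|y_j-\phi_j(x)\|\le2^{-b}$ for all $j$. Shares with a larger integer modulus can be reduced modulo $1$, so our bounds apply to them too.

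**Definition 1.** A scheme has *error* $\gamma$ if, for every $(a,x)$, its output is acceptable with probability at least $1-\gamma$. It is *perfectly correct* if $\gamma=0$. In that case the output is acceptable for every $H$ and $r$.

A scheme is *$(T,\varepsilon)$-private* if no algorithm that is given one key and $T$ oracle calls distinguishes any two secrets with advantage above $\varepsilon$. The algorithm's running time is unrestricted.

The *cost* of a scheme is a common upper bound on $\nu$ and on the running times of $\mathsf{Gen}$ and $\mathsf{Eval}$.

A family of schemes is *secure* if the following holds for every constant $C$. For all large $\lambda$, and all size parameters at most $\lambda$, the scheme is $(\lambda^C,\lambda^{-C})$-private and has error $\lambda^{-C}$. This is the usual model for excluding fully black-box constructions from one-way functions [IR89].

*Remark 1.* With public features, the prediction of a rule is a point function. The scheme of [BGI16] shares it with perfect correctness, keys of $O(D\lambda+b)$ bits and $O(D)$ oracle calls per algorithm, where $\nu=O(\lambda+b)$. Each SHAP value can be shared without an oracle, as a table of $2^Db$ bits.

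*Remark 2.* Formula (1) depends on the directions and the sample only through $x\oplus e$. A secret rule on a public sample is therefore the same task as a public rule on a secret sample that has been opened under the dealer's mask.

### 2.3 Complexity hypotheses

We use the following consequences of two variants of the Strong Exponential Time Hypothesis (see [CGI+16, GGKS26]). Here $n$ is the number of variables.

- *Non-uniform SETH* implies that, for some $k$, $k$-SAT has no Boolean circuits of size $O(2^{0.9n})$.
- *Nondeterministic SETH* implies that, for some $k$, unsatisfiability of $k$-CNFs has no nondeterministic algorithm with running time $O(2^{0.9n})$.

We also use the sparsification lemma [IPZ01]. For each $k$ there is an integer $C\ge1$ such that any $k$-CNF can be rewritten, in deterministic time $2^{0.1n}n^{O(1)}$, as a disjunction of at most $2^{0.1n}$ $k$-CNFs with at most $Cn$ clauses each.

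## 3 Gluing Keys on a Single Oracle

### 3.1 Notations.

A *table* $\tau$ is a partial function from $\{0,1\}^\nu$ to itself. We write $H[\tau]$ for $H$ overwritten by $\tau$.

The *record* of a run of $\mathsf{Gen}$ is $\rho=(r,\tau)$, where $\tau$ lists its queries and their answers. For a given secret, the record determines both keys. Let $\mathsf{Real}(a)$ be the distribution of $(\rho,H)$ for the secret $a$. Given $\rho$, the oracle is a uniform extension of $\tau$.

A *view* is a pair $V=(k,\pi)$ of a key and a table. *Conditioning on $V$* means conditioning on the event that $k$ is its party's key and $H$ extends $\pi$. If a deterministic algorithm holding $k$ can reach the query history $\pi$, this is exactly the event that it does so.

Let $\mathsf{Post}_a(V)$ be the law of $\rho$ in $\mathsf{Real}(a)$ conditioned on $V$. It is undefined if that event has probability $0$.

**Lemma 1.** *Condition $\mathsf{Real}(a)$ on $V=(k,\pi)$.*

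*(i) Let $H'$ be $H$ with fresh uniform values on $\operatorname{dom}\tau\setminus\operatorname{dom}\pi$. Then $H'$ is a uniform extension of $\pi$ and is independent of $\rho$.*

*(ii) Let $\rho\sim\mathsf{Post}_a(V)$, and let $H'$ be an independent uniform extension of $\pi$. Then $(\rho,H'[\tau])$ has the conditional law of $(\rho,H)$.*

*Proof.* Given $\rho$ and $V$, the oracle $H$ is a uniform extension of $\tau\cup\pi$. Both statements follow. ∎

### 3.2 The gluing process.

Fix a scheme of cost $c$, an even number $m$ and secrets $a_1,\dots,a_m$. Set

$$\eta=\frac1{100m^2c},\qquad T=10^4m^4c^2.$$

Throughout this section the scheme is $(T,\varepsilon)$-private and has error $\gamma$.

#### 3.2.1 The rounds.

The process uses deterministic *learners* $E_1,\dots,E_{m-1}$, defined below, each making at most $T$ queries. It produces records $\rho_j=(r_j,\tau_j)$, oracles $H_j$ and keys $k_0,\dots,k_m$. Key $k_j$ belongs to party $j\bmod2$, and the two keys of $\rho_j$ are $k_{j-1}$ and $k_j$.

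Start with a uniform *background oracle* $R$. Independently sample a record $\rho_1$ for $a_1$, and put $H_1=R[\tau_1]$. For $1\le j<m$, round $j$ has three steps.

1. *Learn.* Run $E_j$ on $k_j$ with oracle $H_j$, obtaining the view $V_j=(k_j,\pi_j)$.
2. *Erase.* Form $H'_j$ from $H_j$ by placing fresh uniform values on $\operatorname{dom}\tau_j\setminus\operatorname{dom}\pi_j$.
3. *Deal again.* Sample $\rho_{j+1}\sim\mathsf{Post}_{a_{j+1}}(V_j)$ and put $H_{j+1}=H'_j[\tau_{j+1}]$. Abort if this law is undefined.

The pairs $(\rho_j,H_j)$ form a Markov chain, with abortion as an extra state.

**Lemma 2.** *The pair $(\rho_j,H_j)$ is within statistical distance $(j-1)\varepsilon$ of $\mathsf{Real}(a_j)$.*

*Proof.* The case $j=1$ is immediate. Suppose that $(\rho_j,H_j)$ has exactly the law $\mathsf{Real}(a_j)$. By Lemma 1(i), the next pair is obtained from $V_j$ by the procedure of Lemma 1(ii) for the secret $a_{j+1}$.

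If that procedure is applied to the view of $E_j$ in $\mathsf{Real}(a_{j+1})$, it yields exactly $\mathsf{Real}(a_{j+1})$. By privacy, the two views are $\varepsilon$-close. Hence each round adds at most $\varepsilon$ to the distance. ∎

#### 3.2.2 The learners.

We define the learners backwards, from $j=m-1$ down to $j=1$. For a view $V=(k,\pi)$, consider two random sets.

- $U_j^-(V)$ is $\operatorname{dom}\tau$ for a record drawn from $\mathsf{Post}_{a_j}(V)$.
- $U_j^+(V)$ is obtained by starting the process at step 3 of round $j$, with $V_j=V$ and with $H_j'$ a uniform extension of $\pi$. It is the union of the domains of all tables $\tau_l$, $l>j$, that are then sampled.

Each set is empty if the law it starts from is undefined. The second depends only on learners with index above $j$.

A point outside $\operatorname{dom}\pi$ is *heavy* if it lies in $U_j^-(V)$ with probability at least $\eta$, or in $U_j^+(V)$ with probability at least $\eta$. A view with no heavy point is *light*. The learner $E_j$ repeatedly queries the first heavy point of its current view. It stops when the view is light or $T$ queries have been made.

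The set $U_j^+$ contains the queries of later dealers and omits those of later learners. Its size is therefore at most $mc$, and the query budget does not grow from round to round.

**Lemma 3.** *If $(\rho_j,H_j)\sim\mathsf{Real}(a_j)$, then $V_j$ is light except with probability $4mc/(\eta T)+\varepsilon$.*

*Proof.* Let $N^-$ count the queries that were heavy for $U_j^-$ when they were made, and let $N^+$ count the others.

In $\mathsf{Real}(a_j)$, each query of the first kind lies in $\operatorname{dom}\tau_j$ with conditional probability at least $\eta$. The queries are distinct and $|\operatorname{dom}\tau_j|\le c$. Thus $\mathbb E N^-\le c/\eta$.

Next draw $(\rho,H)\sim\mathsf{Real}(a_{j+1})$ and run $E_j$ on the key of party $j\bmod2$. Separately, continue the process from $(\rho_{j+1},H_{j+1})=(\rho,H)$, and put $U=\bigcup_{l>j}\operatorname{dom}\tau_l$. By Lemma 1(ii), given any intermediate view $V$ of $E_j$, the set $U$ has the law of $U_j^+(V)$. The same counting gives $\mathbb EN^+\le mc/\eta$ in this experiment.

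If the final view is not light, then $N^-\ge T/2$ or $N^+\ge T/2$. Apply Markov's inequality to each event in its own experiment. Privacy transfers the second bound to $\mathsf{Real}(a_j)$ at a loss of $\varepsilon$. ∎

#### 3.2.3 Putting everything together.

**Theorem 1 (Gluing).** *Suppose that $\varepsilon,\gamma\le1/(100m^2)$. For each input $x$, with probability at least $7/8$, the process does not abort and both of the following hold.*

*(i) There are outputs $f_j$, acceptable for $(a_j,x)$, such that*

$$\mathsf{Eval}^{H_1}(k_0,x)-\mathsf{Eval}^{H_m}(k_m,x)=\sum_{j=1}^m(-1)^{j-1}f_j. \tag{3}$$

*(ii) The tables $\tau_1,\dots,\tau_m$ agree wherever they overlap.*

*Moreover, the process reads at most $mT$ values of $R$, and each $H_j$ is $R$ overwritten by a table with at most $mc$ entries.*

*Proof.* Only the learners read $R$, and only points of $\bigcup_j\operatorname{dom}\tau_j$ are overwritten. This proves the last sentence.

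Define

$$f_j=\mathsf{Eval}^{H_j}(k_{j-1},x)+\mathsf{Eval}^{H_j}(k_j,x),\qquad \Delta_j=(\operatorname{dom}\tau_j\cup\operatorname{dom}\tau_{j+1})\setminus\operatorname{dom}\pi_j.$$

The oracles $H_j$, $H'_j$ and $H_{j+1}$ agree outside $\Delta_j$. For each $j$ consider the following bad events, of which the last four apply only when $j<m$.

- (B1) $f_j$ is not acceptable.
- (B2) Round $j$ aborts, or $V_j$ is not light.
- (B3) $V_j$ is light, and $\mathsf{Eval}^{H'_j}(k_j,x)$ queries a point of $\Delta_j$.
- (B4) $V_j$ is light, and $\operatorname{dom}\tau_j\setminus\operatorname{dom}\pi_j$ meets $\operatorname{dom}\tau_l$ for some $l>j$.
- (B5) $V_j$ is light, and $\operatorname{dom}\tau_{j+1}\setminus\operatorname{dom}\pi_j$ meets $\operatorname{dom}\tau_i$ for some $i\le j$.

Events (B1)–(B4) depend only on $(\rho_j,H_j)$ and later coins. By Lemma 2, we may bound their union as if this pair had law $\mathsf{Real}(a_j)$, and then add $(j-1)\varepsilon$.

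Event (B1) has probability at most $\gamma$. Views that cause abortion have probability $0$ in $\mathsf{Real}(a_{j+1})$, and hence at most $\varepsilon$ in $\mathsf{Real}(a_j)$. With Lemma 3, this bounds (B2) by $2\varepsilon+4mc/(\eta T)$.

Given $V_j$, the variables $\rho_j$, $H'_j$ and $\rho_{j+1}$ are independent, by Lemma 1(i). If $V_j$ is light, each fixed point lies in $\Delta_j$ with probability at most $2\eta$. The evaluation makes at most $c$ queries, so (B3) has probability at most $2c\eta$.

Given $V_j$, the set $\bigcup_{l>j}\operatorname{dom}\tau_l$ is independent of $\rho_j$ and has the law of $U_j^+(V_j)$. So (B4) has probability at most $c\eta$.

We bound (B5) in the actual process. Given the entire past, $\rho_{j+1}$ has law $\mathsf{Post}_{a_{j+1}}(V_j)$, and the earlier tables contain at most $mc$ points. So (B5) has probability at most $mc\eta$.

The total probability of a bad event is at most

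$$m\Bigl((m+1)\varepsilon+\gamma+\frac{4mc}{\eta T}+(m+3)c\eta\Bigr)\le0.02+0.01+0.04+0.04<\frac18.$$

Suppose that no bad event occurs. Since (B3) fails, $\mathsf{Eval}^{H_j}(k_j,x)=\mathsf{Eval}^{H_{j+1}}(k_j,x)$ for all $1\le j<m$. The alternating sum of the $f_j$ therefore telescopes to (3).

Finally, suppose that $\tau_i(u)\ne\tau_l(u)$ with $i<l$. Then $H_i(u)\ne H_l(u)$, so $u\in\Delta_j$ for some $i\le j<l$. If $u\in\operatorname{dom}\tau_j$, then (B4) occurs. Otherwise (B5) occurs. This proves (ii). ∎

## 4 Complexity Lower Bounds

### 4.1 From SHAP values to orthogonality

**Definition 2.** Let $P(a,x)\in\{0,1\}$ be a predicate, and let $\sigma\le1/2$ be a power of two. A *detector* for $P$ with *signal* $\sigma$ and *tolerance* $\theta$ is a scheme with shares modulo $1$ whose acceptable outputs $y$ satisfy $\|y-\sigma P(a,x)\|\le\theta$.

Apply Theorem 1 to a detector with $m\theta<\sigma/2$, and suppose that $P(a_j,x)=0$ for all even $j$. Then (3) is within less than $\sigma/2$ of

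$$\sigma\cdot\#\{j:P(a_j,x)=1\}\pmod1. \tag{4}$$

A prediction only tests whether the sample equals the secret directions. The next lemma shows that a few explanations test orthogonality.

**Lemma 4.** *Let $D=6d+1$. There are integers $c_0,\dots,c_{3d}$ with $\sum_i|c_i|\le2^{27d}$, and maps $e(\cdot),x^{(0)}(\cdot),\dots,x^{(3d)}(\cdot)$ from $\{0,1\}^d$ to $\{0,1\}^D$, with the following property. For the balanced rule of weight $1$ with features $1,\dots,D$ and directions $e(u)$,*

$$\sum_{i=0}^{3d}c_i\,\phi_1\bigl(x^{(i)}(v)\bigr)=2^{-d-1}\,[\langle u,v\rangle=0].$$

*The inner product is over the integers. The coefficients and maps are computable in time polynomial in $d$.*

*Proof.* Encode the bits of $u$ by $0\mapsto100$ and $1\mapsto111$. Encode the bits of $v$ by $0\mapsto110$ and $1\mapsto000$. Two codewords have distance $3$ if both bits are $1$, and distance $1$ otherwise. So the encodings $\bar u,\bar v$ have distance $d+2h$, where $h=\langle u,v\rangle$.

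Put $p=3d$, $e(u)=(1,\bar u,0^p)$ and $x^{(i)}(v)=(1,\bar v,1^i0^{p-i})$. Substituting $y=1-t$ in (1) gives

$$\phi_1\bigl(x^{(i)}(v)\bigr)=2^{-D}\int_0^1P_h(y)\,y^i(2-y)^{p-i}\,dy,\qquad P_h(y)=y^{d+2h}(2-y)^{2d-2h}.$$

The polynomial $P_h$ has degree $p$, and its coefficient of $y^d$ is $2^{2d}[h=0]$. We extract this coefficient with the shifted Legendre polynomials

$$L_r(y)=\sum_i(-1)^i\binom ri\binom{r+i}iy^i,\qquad\int_0^1L_rL_{r'}=\frac{[r=r']}{2r+1}.$$

Let $l_r$ be the coefficient of $y^d$ in $L_r$, and define

$$G=\sum_{r\le p}(2r+1)\,l_rL_r=\sum_ig_iy^i.$$

For any polynomial $P$ of degree at most $p$, the integral $\int_0^1GP$ is the coefficient of $y^d$ in $P$. The absolute values of the coefficients of $L_r$ sum to at most $8^r$. Hence the $g_i$ are integers with $\sum_i|g_i|\le(p+1)^264^p\le2^{8p}$.

Define the $c_i$ by expanding

$$2^pG=\sum_ig_i\,2^iy^i\bigl(y+(2-y)\bigr)^{p-i}=\sum_ic_i\,y^i(2-y)^{p-i}.$$

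Then $\sum_i|c_i|\le2^{9p}=2^{27d}$. The sum in the statement equals $2^{-D}\,2^p\,2^{2d}[h=0]=2^{-d-1}[h=0]$. ∎

Each party can take this integer combination of its own shares. A SHAP scheme with precision $b=6D$ thus gives a detector for orthogonality with

$$\sigma=2^{-d-1},\qquad\theta=2^{27d-b}=\sigma\,2^{-8d-5}. \tag{5}$$

Privacy is unchanged. Cost and error grow by factors polynomial in $d$.

### 4.2 From detectors to circuits for SAT

Write an assignment to $n$ variables as $(\alpha,\beta)$, where $\alpha$ has $n_1=\lfloor n/6\rfloor$ bits.

We say that a predicate $P$ *encodes $k$-SAT* if there are secrets $a_\alpha$ and $a_\perp$, independent of the formula, and inputs $x(\Phi,\beta)$ such that

$$P\bigl(a_\alpha,x(\Phi,\beta)\bigr)=\Phi(\alpha,\beta),\qquad P\bigl(a_\perp,x(\Phi,\beta)\bigr)=0$$

for all $k$-CNFs $\Phi$ and all $\alpha,\beta$.

A detector is *$(n,\xi)$-good* if it has cost at most $2^{\xi n}$, error at most $2^{-3n}$ and tolerance at most $\sigma2^{-n}$, and is $(2^{3n},2^{-3n})$-private.

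**Lemma 5.** *There is an absolute constant $\xi>0$ with the following property. Fix $k$. Suppose that, for all large $n$, some predicate encoding $k$-SAT has an $(n,\xi)$-good detector, and $x(\Phi,\beta)$ has circuits of size $2^{\xi n}$. Then $k$-SAT has circuits of size $O(2^{0.9n})$.*

*Proof.* Let $m=2^{n_1+1}$. Put $a_\perp$ at every even position of a list of $m$ secrets. Index the odd positions by the assignments $\alpha$. At each of them put $a_\alpha$ or $a_\perp$, according to an independent fair coin. For small $\xi$ and large $n$, Theorem 1 applies to the list and $m\theta<\sigma/2$.

Run the gluing process. Say that it *fires* on $x$ if it did not abort and the left side of (3) is at distance at least $\sigma/2$ from the integers. Fix $x=x(\Phi,\beta)$.

- If no $\alpha$ satisfies $\Phi(\alpha,\beta)$, the count in (4) is $0$. The process fires with probability at most $1/8$.
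- Otherwise the count is odd with probability $1/2$. Since $1/\sigma$ is even, the process fires with probability at least $7/16$.

Whether it fires on $x$ depends on at most

$$K=mT+2c=O(2^{5n/6}c^2)$$

adaptive queries to $R$. These probabilities are therefore unchanged if $R$ is a random polynomial of degree less than $K$ over $\mathbb F_{2^\nu}$.

There are $2^{O(n^k)}$ pairs $(\Phi,\beta)$. By a Chernoff bound and a union bound, there is a fixed list of $O(n^k)$ runs that works for all of them. That is, more than a quarter of the runs fire on $x(\Phi,\beta)$ exactly when $\beta$ extends to a satisfying assignment.

For each run that did not abort, we hard-wire $k_0$, $k_m$, the polynomial $R$ and the two tables that define $H_1$ and $H_m$. The time taken by the gluing process plays no role in the circuit.

The circuit computes the left side of (3) for all $2^{n-n_1}$ values of $\beta$ in parallel, in at most $c$ rounds of oracle calls. In each round it looks up all pending queries in the tables with a sorting network. It also evaluates $R$ on all of them by fast multipoint evaluation, which has circuits of quasi-linear size [vzGG13, Chapters 8–10]. The total size is

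$$(2^{n-n_1}+K)\cdot2^{O(\xi n)}\,n^{O(k)}=2^{5n/6+O(\xi n)}\,n^{O(k)}.$$

The constant in $O(\xi n)$ is absolute, so a small $\xi$ gives the claim. ∎

**Theorem 2.** *Assume non-uniform SETH. There is $\delta>0$ such that none of the following has a secure two-party scheme in the random oracle model with the stated cost.*

*(a) SHAP values of balanced rules of weight $1$, with public features $1,\dots,D$ and secret directions, at precision $b=6D$ and cost $2^{D^\delta}\lambda^{O(1)}$.*

*(b) SHAP values of balanced rules of depth $D$ and weight $1/2$, with secret features among $M$, at every precision $b$ and cost $F(D)(Mb\lambda)^{O(1)}$. Here $F$ is an arbitrary function.*

*(c) XOR shares of the conjunction $v\mapsto[\langle u,v\rangle=0]$, with secret $u\in\{0,1\}^d$, at cost $2^{d^\delta}\lambda^{O(1)}$.*

*Proof.* Take $k$ from the hypothesis and $\xi$ from Lemma 5, and put $\delta=1/(2k)$. Suppose that one of these schemes exists.

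Set $\lambda=\lceil2^{\xi'n}\rceil$, where $\xi'>0$ is small enough for the polynomial factor in $\lambda$ to be at most $2^{\xi n/2}$. Then $2^{4n}$ is polynomial in $\lambda$. For large $n$, the scheme is therefore $(2^{4n},2^{-4n})$-private with error $2^{-4n}$, provided its size parameters are at most $\lambda$. We check the assumptions of Lemma 5 in each case.

*(a) and (c).* Use one coordinate for each clause of width at most $k$ on the first $n_1$ variables, including the empty clause. Let $u_\alpha$ mark the clauses that $\alpha$ falsifies. Let $v(\Phi,\beta)$ mark the clauses that remain in $\Phi$ after $\beta$ is substituted. These vectors are orthogonal exactly when $\Phi(\alpha,\beta)=1$.

Add one coordinate that is $0$ in every $u_\alpha$ and $1$ in every $v$, and let $u_\perp$ be the all-ones vector. Padding if necessary, the dimension satisfies $n\le d=O(n^k)$. So orthogonality encodes $k$-SAT, and both $d^\delta$ and $(6d+1)^\delta$ are $O(\sqrt n)$.

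In case (a), Lemma 4 and (5) give an $(n,\xi)$-good detector. In case (c), identify the bits with $\{0,1/2\}$ modulo $1$. The scheme is then itself a good detector, with $\sigma=1/2$ and $\theta=0$.

*(b).* Divide the first $n_1$ variables evenly into $g\ge k$ groups, where $g$ is a constant, and put $D=\binom gk$. Introduce a feature $(I,\omega)$ for every set $I$ of $k$ groups and every assignment $\omega$ to their variables. In $x(\Phi,\beta)$, this feature is $1$ if $\omega$ and $\beta$ together falsify no clause of $\Phi$. Add $D$ features that are always $0$. Then

$$M\le D\bigl(2^{k\lceil n_1/g\rceil}+1\bigr).$$

The rule $a_\alpha$ tests that all $D$ features $(I,\alpha|_I)$ equal $1$. Every clause meets at most $k$ groups, so the rule is satisfied exactly when $\Phi(\alpha,\beta)=1$. The rule $a_\perp$ tests that the $D$ extra features equal $1$.

Take $b=3n$. By (2), summing all SHAP shares and adding the public constant $2^{-D-1}$ gives a detector with $\sigma=1/2$ and $\theta=M2^{-3n}$. For a large enough constant $g$, we have $M\le\lambda$, the detector is $(n,\xi)$-good, and $x(\Phi,\beta)$ has circuits of size $2^{\xi n}$.

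In each case Lemma 5 contradicts the hypothesis. ∎

*Remark 3.* Part (b) uses only the sum of the SHAP values, so it also applies to prediction with secret features. The separation between prediction and explanation is part (a), together with Remark 1.

*Remark 4.* Part (a) needs a growing precision. For these rules, (1) gives $\sum_x|\phi_1(x)|=1$. So at most $2^b$ samples have $|\phi_1(x)|>2^{-b}$, and $2^b$ point functions per feature suffice. This is polynomial when $b=O(\log D)$.

### 4.3 Perfectly correct schemes

We now use Theorem 1(ii). It makes the chain verifiable, so the secrets may depend on the formula and the dimension drops to $O(n)$.

**Theorem 3.** *Assume nondeterministic SETH. There is $\delta>0$ such that the task of Theorem 2(a) has no uniform, perfectly correct, secure scheme of cost $2^{\delta D}\lambda^{O(1)}$.*

*Proof.* Take $k$ from the hypothesis and $C$ from the sparsification lemma. It suffices to certify unsatisfiability of a $k$-CNF with at most $Cn$ clauses in time $O(2^{0.7n})$.

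Split assignments as $(\alpha,\beta)$, where $\alpha$ now has $\lceil n/2\rceil$ bits. Let $u_\alpha$ mark the clauses not satisfied by $\alpha$, and let $v_\beta$ mark those not satisfied by $\beta$. Add the extra coordinate and the vector $u_\perp$ as before, and pad to dimension $d=Cn+1$. List the $u_\alpha$ at the odd positions and $u_\perp$ at the even positions, so that $m=2^{\lceil n/2\rceil+1}$.

Use the detector (5) with $\lambda=\lceil2^{\xi'n}\rceil$, and let $c$ be its cost. The nondeterministic algorithm is as follows.

1. Guess a table with at most $mc$ entries, and extend it by zeros to an oracle $H^*$. Guess coins $r_1,\dots,r_m$.
2. Run $\mathsf{Gen}^{H^*}(a_j;r_j)$ for every $j$. Check that runs $j$ and $j+1$ give party $j\bmod2$ the same key. This defines keys $k_0,\dots,k_m$.
3. Accept if $\|\mathsf{Eval}^{H^*}(k_0,v_\beta)-\mathsf{Eval}^{H^*}(k_m,v_\beta)\|<\sigma/2$ for every $\beta$.

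Some guess passes step 2. Indeed, Theorem 1 applies for large $n$, and by part (ii) the union of the tables $\tau_j$ can serve as the guessed table.

Now consider any guess that passes step 2. Perfect correctness holds for $H^*$ and the guessed coins. So the outputs telescope as in (3), and (4) holds for every $\beta$. The count is at most $m/2\le2^d=1/(2\sigma)$, so it does not wrap around. Step 3 therefore accepts exactly when the formula is unsatisfiable.

The running time is $2^{n/2}(cn)^{O(1)}$, with an absolute exponent. Here $c\le2^{\delta D}(\lambda n)^{O(1)}$ and $D=6Cn+7$. Choose $\delta$ small in terms of $C$, and then $\xi'$ small in terms of the scheme. The time is then $O(2^{0.7n})$. ∎

*Remark 5.* An unconditional version of Theorem 2(c) would need a new lower bound in complexity theory. If $[\langle u,v\rangle=0]$ were a sum of polynomially many efficiently computable tests $[p_i(u)=p'_i(v)]$, point functions would give a scheme. We know of no superpolynomial lower bound for such representations. See [Wil24, AL25] for their relation to depth-two circuits.

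## 5 An Unconditional Bound at High Precision

The scheme for point functions makes $O(D)$ oracle calls at every precision, provided that an oracle answer holds one output word. We show that a SHAP scheme with secret covers cannot be both succinct and of this kind.

**Theorem 4.** *Let $D\ge2$. Consider a perfectly correct SHAP scheme with precision $b$ for rules of depth $D$ with public features and directions, and with secret covers and weight. Suppose that keys have $\kappa$ bits, that $\mathsf{Gen}$ makes $s\ge1$ oracle calls, and that $\mathsf{Eval}$ makes at most $q\ge1$. If the scheme is $(q2^D,1/b)$-private and*

$$b\ge50\,D\,s\,(D+\log q),$$

*then $\kappa+2s\nu\ge2^Db/40$. This holds even if only $\phi_1$ is computed.*

### 5.1 A random rule

Take features $1,\dots,D$, all directions equal to $1$, and $z_1=1/2$. We use only the $N=2^{D-1}$ samples with $x_1=1$. Put

$$Q=2^{\lfloor b/(4D)\rfloor},\qquad h=\lfloor b/4\rfloor,\qquad\mu=\frac{2^{-h}}{4N},\qquad\ell=s(D+\log q)+2.$$

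The assumption on $b$ implies

$$b\ge100D,\qquad\log(Q/D)\ge4(\ell+1),\qquad\ell\le h/4. \tag{6}$$

Choose the secret $a=(z,w)$ with independent coordinates. The ratios $z_2,\dots,z_D$ are uniform on $\{i/(2Q):1\le i\le Q\}$, and the weight $w$ is uniform on $\{i\mu:0\le i<2^h\}$. By (1), the vector of values of $\phi_1$ is $w\,g_z$, where $g_z\in[0,1/2]^N$ is given by

$$g_z(x)=\sum_{S\subseteq\{2,\dots,D\}}\frac1{2D\binom{D-1}{|S|}}\prod_{i\in S}x_i\prod_{i\in\{2,\dots,D\}\setminus S}z_i.$$

**Lemma 6.** *For any proper subspace $W\subset\mathbb R^N$, the Euclidean distance from $g_z$ to $W$ is at least $2^{-7D-b/4}$, except with probability $D/Q$.*

*Proof.* Take a unit vector $y\perp W$, and put $\hat y_S=\sum_xy_x\prod_{i\in S}x_i$. By Möbius inversion, each $y_x$ is a signed sum of at most $N$ of these numbers. So some $|\hat y_S|\ge N^{-3/2}$. It follows that $\langle y,g_z\rangle$ is a multilinear polynomial in $z$ with a coefficient of absolute value at least $2^{-4D}$.

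Suppose that $\max(|p_0|,|p_1|)\ge p>0$. Then $|p_0+p_1\zeta|<p/(8Q)$ holds for at most one grid point $\zeta$. Two such points would force $|p_1|<p/2$, and then $|p_0|<p$.

Substitute the variables one at a time. Each substitution reduces the largest coefficient by a factor of at most $8Q$, except with probability $1/Q$. So, except with probability $D/Q$,

$$|\langle y,g_z\rangle|\ge2^{-4D}(8Q)^{-D}\ge2^{-7D-b/4}.\qquad∎$$

### 5.2 Revealing the background oracle

Sample $a$ and a record $(r,\tau)$ for it. Let $R$ be an independent uniform oracle, and put $H=R[\tau]$. This is a real execution. Let $A$ and $B$ be the two parties' vectors of shares of $\phi_1$ on the $N$ samples. We write $\operatorname{Ent}$ for Shannon entropy and $I$ for mutual information.

**Lemma 7.** *We have $\operatorname{Ent}(A\mid R)\le\kappa+2s\nu$ and $I(a;R,A)\le\ell$. The same holds for $B$.*

*Proof.* The vector $A$ is determined by $R$, the key $k^0$ and the $s$ query-answer pairs of the dealer. This gives the first bound.

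Let $V$ be the view obtained by evaluating $k^0$ on all $N$ samples. It determines $A$. Let $J$ be the set of positions, among the at most $qN$ distinct queries in $V$, that lie in $\operatorname{dom}\tau$. Then

$$\operatorname{Ent}(J)\le s\log(qN+1)\le\ell-2.$$

Given $a$, the record and $V$, the oracle $R$ is uniform subject to agreeing with $V$ at the positions outside $J$. This law depends only on $(V,J)$. Hence

$$I(a;R,A)\le I(a;V,J)\le I(a;V)+\ell-2.$$

By privacy, $V$ can be coupled with a variable $V'$, independent of $a$, so that they differ with probability at most $1/b$. The secret takes at most $2^{b/2}$ values. Revealing first $V'$, then whether $V=V'$, and then $V$, gives

$$I(a;V)\le0+1+\frac1b\cdot\frac b2\le2.\qquad∎$$

### 5.3 Proof of Theorem 4

Given $R$, build a chain $Y_0,(a_1,Y_1),\dots,(a_N,Y_N)$ by conditionally independent sampling. The tuple $(R,Y_{j-1},a_j,Y_j)$ has the law of $(R,A,a,B)$ for odd $j$, and of $(R,B,a,A)$ for even $j$. Given $(R,Y_{j-1})$, the pair $(a_j,Y_j)$ is independent of the past.

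Write $a_j=(z^{(j)},w_j)$ and $g_j=g_{z^{(j)}}$. Lemma 7 gives $I(a_j;R,a_1,\dots,a_{j-1})\le\ell$. Therefore

$$\operatorname{Ent}(a_1,\dots,a_N\mid R)\ge N\bigl(\operatorname{Ent}(z)+h-\ell\bigr). \tag{7}$$

Call $j$ *bad* if $g_j$ is at distance less than $2^{-7D-b/4}$ from the span of $g_1,\dots,g_{j-1}$. This span is a proper subspace. If $z^{(j)}$ were independent of the past, Lemma 6 would bound the probability that $j$ is bad by $D/Q$. Data processing for relative entropy gives

$$\ell\ge\Pr[j\text{ is bad}]\cdot\log(Q/D)-1.$$

By (6), each $j$ is bad with probability at most $1/4$.

We claim that the covers, the weights at bad indices and the pair $(Y_0,Y_N)$ determine all the weights. By perfect correctness, $Y_0-Y_N$ equals $\sum_j(-1)^{j-1}w_jg_j$ modulo $1$, up to $N2^{-b}$ in each coordinate. Suppose that two different weight sequences $w,w'$ fit the same data, and put

$$X=\sum_j(-1)^{j-1}(w_j-w'_j)\,g_j.$$

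Each coordinate of $X$ has absolute value at most $1/8$ and lies within $2N2^{-b}$ of an integer. So the Euclidean norm of $X$ is at most $2N^{3/2}2^{-b}$.

On the other hand, the last index at which the weights differ is not bad. Projecting orthogonally to the span of the earlier vectors shows that the norm is at least

$$\mu\,2^{-7D-b/4}\ge\frac{2^{-7D-b/2}}{4N}.$$

These bounds contradict each other when $b\ge100D$, which proves the claim.

The covers determine which indices are bad, and each bad weight takes $h$ bits. The claim and Lemma 7 therefore give

$$\operatorname{Ent}(a_1,\dots,a_N\mid R)\le N\operatorname{Ent}(z)+\frac{Nh}4+2(\kappa+2s\nu).$$

Comparing this with (7) and using $\ell\le h/4$, we obtain $\kappa+2s\nu\ge Nh/4\ge2^Db/40$. ∎

## 6 Conclusion

Under non-uniform SETH, a random oracle lets two parties evaluate a secret rule efficiently without communication, but does not let them explain it to $6D$ bits. With the hidden feature indices of `XorSHAP`, they can do neither. Theorem 4 gives a matching bound for lookup tables without any hypothesis, when the dealer makes few oracle calls relative to the precision.

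Several ways around these bounds remain: interaction, non-additive reconstruction, coarse precision, public-key assumptions, and non-black-box use of one-way functions. We have not proved a lower bound on the communication of interactive protocols. It remains open whether symmetric cryptography and reusable keys allow accurate explanations of an ensemble with communication sublinear in the number of trees.
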